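\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\RN}{{\mathbb R}^N}

\begin{document}
\title{A Maximum Principle for CoDGraD: A Short Convergence Proof for Code-based Distributed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the code-based distributed gradient descent algorithm (CoDGraD) of Atallah, Rahnavard and Sun, which minimizes a convex function over a network without a fusion center. Their main theorem states that the estimate of every worker converges to the minimizer. We give a short and self-contained proof. Since each worker decodes the whole gradient, no network average is needed, and it is enough to look at the worker farthest from the minimizer. After a standard consensus estimate, one inner product gives a scalar inequality from which the theorem follows. The proof uses neither strong convexity nor square-summable step sizes. For locally strongly convex objectives and polynomial step sizes, the same inequality doubles the exponent in the original convergence rate.
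\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} learning and estimation tasks on networks amount to finding
\begin{equation}\label{problem.eq}
\bar\bx=\arg\min_{\bx\in\RN} f(\bx),\qquad f=\sum_{l=1}^m f_l,
\end{equation}
where the data defining the functions $f_l$ are spread over several workers. Gradient coding \cite{tandon2017} protects such a computation against slow or failed workers. Worker $j$ holds a linear combination $g_j$ of the functions $f_l$, chosen so that $f$ can be recovered from only some of the workers.

Atallah, Rahnavard and Sun \cite{atallah2022} carried this idea over to networks with no fusion center. In their setting, each of $n$ workers can recover $f$ from its neighbors, i.e.,
\begin{equation}\label{decode.eq}
f=\sum_{j=1}^n a(i,j)g_j\quad\text{for every } 1\le i\le n,
\end{equation}
where $\bA=(a(i,j))_{1\le i,j\le n}$ is the decoding matrix. Their main result \cite[Theorems V.1 and V.2]{atallah2022} is that all estimates produced by their algorithm, CoDGraD, converge to $\bar\bx$.

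The proof in \cite{atallah2022}, the only one known to us, lifts the iteration to $2n$ variables and averages them against a stationary probability vector. It then shows in turn that the deviations from this average are square summable, that the average performs an inexact gradient descent, that it stays bounded, and that its squared error tends to zero.

Following an average is also the usual route for related algorithms. It is taken by Nedi\'c and Ozdaglar \cite{nedic2009} and Wang and Ren \cite{wang2016} for convex local functions, by Gade and Vaidya \cite{gade2016} and Choi and Kim \cite{choi2022} for convex sums of nonconvex functions, and by Li and Skoglund \cite{li2024} for another coded scheme. Larsson and Michelusi \cite{larsson2025} simplified the analysis of uncoded schemes by means of contraction mappings. They require strongly convex objectives and weights that are symmetric, at least in expectation. In CoDGraD the weights are only row stochastic, and the functions $g_j$ need not be convex.

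\subsection{Objectives and Contributions}

Our aim is to prove the theorem of \cite{atallah2022} with as little machinery as possible. In an uncoded scheme, the gradient of $f$ appears only after averaging over the network. By \eqref{decode.eq}, in CoDGraD it appears in the update of \emph{every} worker. We therefore select the worker farthest from $\bar\bx$ \emph{after} a step, and project its update onto the direction of its own error. For the largest error $d_k$ at time $k$, this gives the maximum principle
\[
d_{k+1}\le d_k-\alpha_k\big(w\mu(d_{k+1})-\epsilon_k\big).
\]
Here $\alpha_k$ is the step size, $w>0$ is a constant, $\mu(r)>0$ is the least outward slope of $f$ at distance $r>0$ from $\bar\bx$, and $\epsilon_k\to0$. Convergence can be read off from this inequality.

The argument needs no stationary vector, averaged sequence, expansion of squared norms, summability of errors, or a priori bound on the iterates. It consists of the proofs of Theorems \ref{consensus.thm} and \ref{convergence.thm}. The appendix contains only supplements and is not used in those proofs.

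Several ingredients have earlier sources. The consensus estimate is the standard one, as in \cite{nedic2009} and \cite[Proposition IV.2]{atallah2022}, and we prove it in full. Shi, Johansson and Hong \cite{shi2013} used the largest distance to the optimal set as a Lyapunov function for continuous-time agents whose individual problems share a solution. Testing a step against the new iterate is customary for implicit methods such as the proximal point algorithm \cite{rockafellar1976}. The final trapping argument is classical for the subgradient method \cite{shor1985}, and it was used in \cite{wang2016} to remove square summability from the uncoded distributed method. Our contribution is the observation that the decoding identity lets these devices replace the whole analysis of the average.

\subsection{Organization and notations}

Section \ref{algorithm.section} recalls the algorithm and its hypotheses. Consensus is proved in Section \ref{consensus.section} and convergence in Section \ref{convergence.section}. Section \ref{conclusion.section} contains closing remarks.

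We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B(\bx,R)$ for the ball with center $\bx$ and radius $R$, ${\bf 1}$ for the vector of ones, and $t_+=\max(t,0)$.

\section{The Code-based Distributed Gradient Descent Algorithm}\label{algorithm.section}

Let $g_1,\ldots,g_n$ be differentiable functions on $\RN$ satisfying \eqref{decode.eq}, where $\bA$ has no zero row. Put
\[
w_i=\Big(\sum_{j=1}^n|a(i,j)|\Big)^{-1},\qquad \tilde a(i,j)=w_ia(i,j).
\]
Then for every $i$,
\begin{equation}\label{rows.eq}
\sum_{j=1}^n|\tilde a(i,j)|=1,\qquad \sum_{j=1}^n\tilde a(i,j)\nabla g_j=w_i\nabla f.
\end{equation}

CoDGraD starts from arbitrary vectors $\bx_i(0)\in\RN$. At time $k$, worker $j$ forms a descent point and an ascent point,
\[
\by_j^{\pm}(k)=\bx_j(k)\mp\alpha_k\nabla g_j(\bx_j(k)).
\]
Worker $i$ obtains $\bx_i(k+1)$ by adding the points $\by_j^\pm(k)$, $1\le j\le n$, with weights $(\pm\tilde a(i,j))_+$. In other words,
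\begin{equation}\label{update.eq}
\bx_i(k+1)=\sum_{j=1}^n|\tilde a(i,j)|\,\bx_j(k)-\alpha_k\bh_i(k),
\end{equation}
where
\[
\bh_i(k)=\sum_{j=1}^n\tilde a(i,j)\nabla g_j(\bx_j(k)).
\]

\subsection{Conditions on the Network and the Objective Functions}

As in \cite{atallah2022}, the condition on the network is stated in terms of
\[
\bA_{\rm sde}=\begin{pmatrix}\tilde\bA_+&\tilde\bA_-\\ \tilde\bA_+&\tilde\bA_-\end{pmatrix},
\quad \tilde\bA_\pm=\big((\pm\tilde a(i,j))_+\big)_{1\le i,j\le n}.
\]
We use the following hypotheses, in which $M$ and $L$ are positive constants.
\begin{itemize}
\item[(i)] The number $1$ is a simple eigenvalue of $\bA_{\rm sde}$, and all other eigenvalues have modulus less than $1$.
\item[(ii)] $\alpha_k>0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.
\item[(iii)] $\|\nabla g_j(\bx)\|\le M$ for all $j$ and $\bx$.
\item[(iv)] $\|\nabla g_j(\bx)-\nabla g_j(\by)\|\le L\|\bx-\by\|$ for all $j$, $\bx$, $\by$.
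\item[(v)] $f$ is convex and has a unique minimizer $\bar\bx$.
\end{itemize}
By \eqref{rows.eq} and (iii), we have $\|\bh_i(k)\|\le M$.

The hypotheses of \cite{atallah2022} imply ours. Conditions (i), (iii) and (iv) are the same there, and (ii) is strengthened by $\sum_k\alpha_k^2<\infty$. The convex function $f$ is further required to satisfy
\begin{equation}\label{strong.eq}
\langle\nabla f(\bx)-\nabla f(\by),\bx-\by\rangle\ge\kappa\|\bx-\by\|^2
\end{equation}
for some $\kappa>0$ and all $\bx,\by$ in a ball $B(\bar\bx,C_2)$ of a specified positive radius. That ball then contains no other minimizer. Since the set of minimizers is convex, (v) follows. Convexity on all of $\RN$ is a standing assumption of \cite{atallah2022}, and it enters the proof there through \cite[Proposition V.5]{atallah2022}. Appendix \ref{local.appendix} shows what happens without it.

\section{Consensus Property of the CoDGraD Algorithm}\label{consensus.section}

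We measure the disagreement among the workers by
\[
\delta_k=\max_{1\le i,j\le n}\|\bx_i(k)-\bx_j(k)\|.
\]
The following statement contains \cite[Theorem IV.1]{atallah2022}.

\begin{thm}\label{consensus.thm}
If {\rm(i)--(iii)} hold, then $\delta_k\to0$, and $f(\bx_i(k))-f(\bx_j(k))\to0$ for all $i,j$.
\end{thm}

\begin{proof}
Let $\bQ=(|\tilde a(i,j)|)=\tilde\bA_++\tilde\bA_-$, and write $\bQ^k=(q_k(i,j))$. The matrix $\bA_{\rm sde}$ maps $(\bv,\bv)$ to $(\bQ\bv,\bQ\bv)$, so $\bQ$ represents its restriction to an invariant subspace. As $\bQ{\bf 1}={\bf 1}$, the matrix $\bQ$ inherits property (i). By the Jordan form, $\bQ^k$ converges geometrically to a projection onto the span of ${\bf 1}$, and such a matrix has identical rows. Hence there are $C>0$ and $\gamma\in(0,1)$ with
\[
\sum_{s=1}^n|q_k(i,s)-q_k(j,s)|\le C\gamma^k
\]
for all $i,j$ and $k\ge0$. Iterating \eqref{update.eq} gives
\begin{align*}
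\bx_i(k)={}&\sum_{s=1}^n q_k(i,s)\bx_s(0)\\
&-\sum_{l=0}^{k-1}\alpha_{k-1-l}\sum_{s=1}^n q_l(i,s)\bh_s(k-1-l).
\end{align*}
Subtracting the same formula for $\bx_j(k)$, we get
\begin{equation}\label{delta.eq}
\delta_k\le C\gamma^k\max_s\|\bx_s(0)\|+CM\sum_{l=0}^{k-1}\gamma^l\alpha_{k-1-l}.
\end{equation}
The right side tends to zero by dominated convergence, since $\alpha_k\to0$. The second conclusion follows because $\|\nabla f\|\le M/w_1$ by \eqref{rows.eq}.
\end{proof}

\section{Convergence Property of the CoDGraD Algorithm}\label{convergence.section}

We now come to the main theorem.

\begin{thm}\label{convergence.thm}
If {\rm(i)--(v)} hold, then for any initial vectors,
\[
\lim_{k\to\infty}\bx_i(k)=\bar\bx,\quad 1\le i\le n.
\]
\end{thm}

This contains \cite[Theorem V.2]{atallah2022}. It also contains \cite[Theorem V.1]{atallah2022}, which asserts the same limit for a combination of the vectors $\bx_i(k)$ with fixed coefficients summing to one.

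The proof yields the following rate as a by-product; see Appendix \ref{rate.appendix}.

\begin{prop}\label{rate.prop}
Assume {\rm(i)--(v)}, and let \eqref{strong.eq} hold on some ball $B(\bar\bx,R)$ with $R>0$. If $\alpha_k=(k+a)^{-\theta}$ with $a\ge1$ and $0<\theta<1$, then for every $i$,
\[
\|\bx_i(k)-\bar\bx\|=O(k^{-\theta}),\quad f(\bx_i(k))-f(\bar\bx)=O(k^{-2\theta}).
\]
\end{prop}

The corresponding bounds in \cite[Section V]{atallah2022} are $O(k^{-\theta/2})$ and $O(k^{-\theta})$, for $1/2<\theta<1$. Our exponent agrees with the one found in \cite{choi2022} for uncoded descent with doubly stochastic weights.

\begin{proof}[Proof of Theorem \ref{convergence.thm}]
By \eqref{rows.eq}, we may translate coordinates so that $\bar\bx={\bf 0}$. Set $w=\min_iw_i$ and
\[
d_k=\max_{1\le i\le n}\|\bx_i(k)\|,\qquad
\mu(r)=\min_{\|\bu\|=1}\langle\nabla f(r\bu),\bu\rangle.
\]
Then $\mu(0)=0$, and $\mu$ is nondecreasing on $[0,\infty)$ by convexity. Also $\mu(r)>0$ for $r>0$, since the minimum is attained and $r\langle\nabla f(r\bu),\bu\rangle\ge f(r\bu)-f({\bf 0})>0$ by (v).

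\emph{Every worker decodes the gradient.} By \eqref{update.eq}, the point $\bx_i(k+1)$ is within distance $\delta_k+M\alpha_k$ of every $\bx_j(k)$. Evaluate the second identity of \eqref{rows.eq} at this point and subtract it from $\bh_i(k)$. By (iv),
\begin{equation}\label{decoded.eq}
\|\bh_i(k)-w_i\nabla f(\bx_i(k+1))\|\le\epsilon_k,
\end{equation}
where $\epsilon_k=L(\delta_k+M\alpha_k)$ tends to zero by Theorem \ref{consensus.thm}.

\emph{The farthest worker.} Given $k$, choose $i$ and a unit vector $\bu$ with $\bx_i(k+1)=d_{k+1}\bu$. Take the inner product of \eqref{update.eq} with $\bu$, and use $\langle\bx_j(k),\bu\rangle\le d_k$ and then \eqref{decoded.eq}:
\begin{align}
d_{k+1}&\le d_k-\alpha_k\langle\bh_i(k),\bu\rangle\nonumber\\
&\le d_k-\alpha_k\big(w\mu(d_{k+1})-\epsilon_k\big).\label{maximum.eq}
\end{align}

\emph{Conclusion.} Fix $r>0$, put $c=w\mu(r)/2>0$, and choose $K$ so that $\epsilon_k\le c$ for $k\ge K$. For such $k$, \eqref{maximum.eq} shows that either $d_{k+1}\le r$ or $d_{k+1}\le d_k-c\alpha_k$. By induction,
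\[
d_k\le\max\Big(r,\ d_K-c\sum_{l=K}^{k-1}\alpha_l\Big),\quad k\ge K.
\]
Since $\sum_l\alpha_l=\infty$, we have $d_k\le r$ for all large $k$. As $r>0$ is arbitrary, $d_k\to0$.
\end{proof}

\section{Conclusions}\label{conclusion.section}

We derived the convergence of CoDGraD from a consensus estimate and the single inequality \eqref{maximum.eq}. The proof rests on the two identities in \eqref{rows.eq}. The first says that mixing cannot increase the largest error, and the second says that each worker descends along the global gradient once the workers nearly agree. The shorter argument also weakens the hypotheses on the objective function and the step sizes, and it improves the convergence rate.

\appendix

Throughout the appendix we take $\bar\bx={\bf 0}$ and keep the notation of the proof of Theorem \ref{convergence.thm}.

\subsection{Proof of Proposition \ref{rate.prop}}\label{rate.appendix}

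For $0\le l<k$ we have $\alpha_{k-1-l}\le(l+2)\alpha_k$. Since also $\gamma^k=O(\alpha_k)$, \eqref{delta.eq} gives $\epsilon_k\le E\alpha_k$ for some constant $E$. Put $b=w\kappa$. As $d_k\to0$ and $\theta<1$, there is $K$ such that for $k\ge K$ we have $d_{k+1}<R$ and
\[
\frac{\alpha_k}{\alpha_{k+1}}\le1+\frac1{k+a}\le\min\Big(2,\ 1+\frac{b\alpha_k}2\Big).
\]
For these $k$, \eqref{strong.eq} gives $\mu(d_{k+1})\ge\kappa d_{k+1}$. Let $D=\max(d_K/\alpha_K,\,4E/b)$. If $k\ge K$ and $d_k\le D\alpha_k$, then \eqref{maximum.eq} yields
\begin{align*}
(1+b\alpha_k)d_{k+1}&\le D\alpha_k+E\alpha_k^2\\
&\le\alpha_{k+1}\big(D(1+b\alpha_k/2)+2E\alpha_k\big)\\
&\le(1+b\alpha_k)D\alpha_{k+1}.
\end{align*}
By induction, $d_k\le D\alpha_k$ for all $k\ge K$, which is the first estimate. The second follows because $\nabla f$ vanishes at $\bar\bx$ and is Lipschitz with constant $L/w_1$.

\subsection{The Role of Global Convexity}\label{local.appendix}

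One could read \cite[Theorem V.1]{atallah2022} as assuming \eqref{strong.eq} on $B(\bar\bx,C_2)$ and no convexity elsewhere. With $\sigma=\sum_k\alpha_k^2$, the radius there is
\[
C_2=e^{\sigma}\Big(\|\bar\bx(0)-\bar\bx\|^2+\frac{8C_1^2L^2\eta^2+M^2(1+8C_1^2)\sigma}{(1-\lambda)^2}\Big).
\]
Here $\bar\bx(0)$ is the initial weighted average, $\eta=\max_i\|\bx_i(0)-\bar\bx(0)\|$, and $\lambda$ is the second largest eigenvalue modulus of $\bA_{\rm sde}$. The constant $C_1$ comes from an upper bound on the consensus error, so it may be enlarged freely. If $C_1$ is taken large enough, our proof covers this reading too.

\begin{prop}\label{local.prop}
Assume {\rm(i)--(iv)} and $\sigma<\infty$, and let $\bar\bx$ minimize $f$. There is a finite $R_0$, depending only on $\bA$, $M$, $L$, $\sigma$ and $d_0$, such that $\bx_i(k)\to\bar\bx$ for all $i$ whenever \eqref{strong.eq} holds on a ball $B(\bar\bx,R)$ with $R>R_0$.
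\end{prop}

\begin{proof}
We have $\alpha_k\le\sqrt\sigma$ and $\sum_{k>l}\alpha_k\alpha_{k-1-l}\le\sigma$ for each $l$. So \eqref{delta.eq} gives
\[
\sum_k\alpha_k\epsilon_k\le S:=LM\sigma+\frac{LC(d_0\sqrt\sigma+M\sigma)}{1-\gamma}.
\]
Put $R_0=d_0+S+M\sqrt\sigma$. On $[0,R_0]$ the function $\mu$ is nondecreasing and $\mu(r)\ge\kappa r$, so \eqref{maximum.eq} holds whenever $d_{k+1}\le R_0$. Suppose that $d_k\le d_0+\sum_{l<k}\alpha_l\epsilon_l$. Then $d_{k+1}\le d_k+M\alpha_k\le R_0$ by \eqref{update.eq}, and hence $d_{k+1}\le d_k+\alpha_k\epsilon_k$ by \eqref{maximum.eq}. By induction, $d_k\le R_0$ for all $k$. The last step of the proof of Theorem \ref{convergence.thm} now applies to every $r\in(0,R_0]$.
\end{proof}

\begin{remark}
{\rm If instead $C_1$ is fixed in advance, the statement is false without global convexity, so that assumption cannot be omitted. Take $n=N=1$, $\bA=(1)$ and $g_1=f$, where
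\[
f'(x)=\rho\,\varphi(x/\rho),\qquad \varphi(t)=\frac{t(1-t)^2}{1+t^4},\qquad\rho>0.
\]
The unique minimizer is $0$, but the iteration started at $\rho$ never moves. As $\rho\to0$ with the step sizes fixed, we may take $M=O(\rho)$ and $L=O(1)$, so $C_2=O(\rho^2)$. Since $\varphi'(0)=1$, condition \eqref{strong.eq} holds on $B(0,C_2)$ with $\kappa=1/2$ for all small $\rho$.}
\end{remark}

\end{document}
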